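# The exact bilinear rank of extensions of large finite fields, and the asymptotic rank of the short product

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1988, D. V. and G. V. Chudnovsky showed how to multiply in $\mathbb F_{q^n}$ by interpolation on algebraic curves. We prove that, when $q$ exceeds an absolute constant, interpolation is exactly optimal for every $n$. The bilinear rank of $\mathbb F_{q^n}$ over $\mathbb F_q$ then equals an explicit minimum over curves, which involves only their genus and their numbers of places. In particular, for these $q$, the rank equals the symmetric rank and increases strictly with $n$. The proof recovers a curve from any formula of nearly minimal length. It also applies to the short product modulo $X^n$, whose rank is $(2+2/(\sqrt q-2)+o(1))n$ for every sufficiently large square $q$.

## 1. Introduction

The bilinear rank of an algebra is the least number of products of linear forms from which its multiplication can be recovered linearly. Karatsuba's identity shows that a quadratic extension has rank at most $3$. Its three products are evaluations at three points of the projective line. In degree $n$ the same method needs $2n-1$ points, which a finite field eventually fails to supply. D. V. and G. V. Chudnovsky [7] replaced the line by a curve of higher genus, which has more points but requires more products. We study whether any other kind of formula can do better.

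We write $\mu_q(n)$ for the rank of $\mathbb F_{q^n}$ over $\mathbb F_q$. The symmetric rank $\mu_q^{\rm sym}(n)$ is defined by requiring each product to apply the same linear form to both inputs. We write $\sigma_q(n)$ for the rank of the short product, that is, of $\mathbb F_q[X]/(X^n)$.

**State of the art.** Winograd [22] and de Groote [11] showed that $\mu_q(n)\ge 2n-1$, with equality exactly when $n\le q/2+1$. Averbuch, Galil and Winograd [2] classified the formulae of length $2n-1$ for the short product. Shokrollahi [18] obtained $\mu_q(n)=2n$ in the range covered by elliptic curves.

Other exact values concern small parameters. Barbulescu, Detrey, Estibals and Zimmermann [5] enumerate optimal formulae by exhaustive search. Covanov [9] extended their method to the products modulo $X^5$ and $X^5-1$ over $\mathbb F_2$, and Wang [21] obtains lower bounds by computer. The conclusion of [9] proposes the study of symmetric formulae in connection with the Chudnovsky method, and is our starting point.

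For general $n$, Randriambololona [16] gives sharp forms of the interpolation bounds. The general lower bound recorded in the survey [4] is $\liminf\mu_q(n)/n\ge 2+2/(q-1)$, from [19]. For square $q$, the upper bound is $2+2/(\sqrt q-2)$. Every symmetric formula is interpolation on a scheme defined by quadrics [17], but that result does not make the scheme a curve. Couvreur and Zémor [8] show that a subspace of a function field with a small square is close to a Riemann–Roch space. In our problem, the function field has to be constructed first.

**Contributions.** Let $F$ be a function field of genus $\gamma_F$ with constant field $\mathbb F_q$. Call a place *small* if its degree is at most $q/2+1$. Let $\tau_F(x)$ be the largest number of distinct small places whose degrees add up to at most $x$.

**Theorem 1.** *There is an absolute constant $q_0$ such that, for every prime power $q\ge q_0$ and every $n\ge1$,*
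$$\mu_q(n)=\mu_q^{\rm sym}(n)=\min_F\ \bigl[\,2(2n-1+\gamma_F)-\tau_F(2n-1+\gamma_F)\,\bigr].$$
*In particular, $\mu_q(n)+2\le\mu_q(n+1)\le\mu_q(n)+4$.*

Thus no formula saves even one product over interpolation, and asymmetry never helps. Our second result uses Ihara's constant $A(q)=\limsup_{\gamma_F\to\infty}N(F)/\gamma_F$, where $N(F)$ is the number of rational places.

**Theorem 2.** *For $q\ge q_0$,*
$$\liminf_{n\to\infty}\frac{\sigma_q(n)}n=2+\frac2{A(q)-1}.$$
*If $q$ is also a square, then $\sigma_q(n)/n$ tends to $2+2/(\sqrt q-2)$.*

The constant $q_0$ is effective but very large. These results say nothing about $\mathbb F_2$.

**Roadmap.** Section 2 states the structure theorem on which both results rest. Section 3 extracts subspaces with small products from a formula. Section 4 turns their approximate growth into exactly linear growth. Section 5 builds a curve, and Section 6 locates the products on it. Section 7 accounts exactly for the remaining products and proves Theorems 1 and 2. A reader interested only in fields can skip every argument about nonzero proper ideals in Sections 3 to 5.

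## 2. Preliminaries

### 2.1. Problem statement

Let $K=\mathbb F_q$. The algebra $R$ is either $\mathbb F_{q^n}$ (the *field case*) or $K[X]/(X^n)$ (the *short case*). Every cyclic $R$-module can be identified with a quotient ring $R'$ of $R$, its generators becoming the units. For $0\ne a\in R'$, put $\nu(a)=\dim R'/aR'$. This is $0$ in the field case and the valuation of $a$ in the short case. The product $UV$ of two subspaces is the span of the products of their elements.

**Definition 3 (Formula).** A formula of length $r$ is an identity
$$ab=\sum_{s\in\Omega}\alpha_s(a)\beta_s(b)\,c_s\qquad(a,b\in R),$$
where $|\Omega|=r$, the $\alpha_s,\beta_s$ are linear forms, and $c_s\in R$. It is *free* if the forms $\alpha_s\otimes\beta_s$ are linearly independent.

Optimal formulae are free. For a free formula, the map
$$\operatorname{ev}:R\otimes R\to K^\Omega,\qquad a\otimes b\mapsto(\alpha_s(a)\beta_s(b))_s$$
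is onto. If $U$ is a subspace of the first input and $S\subset\Omega$, then $U(-S)$ denotes the common kernel in $U$ of the $\alpha_s$ with $s\in S$. For the second input we use the $\beta_s$.

**Theorem 4 (Structure of short formulae).** *There is an absolute constant $\varepsilon>0$ with the following property. Take a free formula for $R$ of length $r=2n-1+g$, with $g+1\le\varepsilon n$. Then there exist a function field $F$ with constant field $K$ and genus $\gamma\le g$, nonspecial divisors $G_1,G_2$, and linear maps $\varphi:R\to\mathcal L(G_1)$ and $\psi:R\to\mathcal L(G_2)$ such that, with $u=g-\gamma$:*

1. *$\varphi(a)\psi(b)$ is a linear function of $\operatorname{ev}(a\otimes b)$.*
2. *The images of $\varphi$ and $\psi$ have no base point and have codimension at most $u$. Their kernels have dimension at most $u+1$, and are zero in the field case.*
3. *For all but at most $30u+16$ indices $s$, the forms $\alpha_s$ and $\beta_s$ are proportional to the evaluations of $\varphi$ and $\psi$ at a rational place $P_s$. These places are distinct.*

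### 2.2. Known results

We use the standard theory of function fields [20] and the following four statements.

**(K) Kneser's theorem [3].** Let $U,V$ be nonzero finite-dimensional subspaces of a field extension, and let $H$ be the subfield stabilizing $UV$. Then $\dim UV\ge\dim UH+\dim VH-\dim H$.

**(W) Minimal rank [11, 22].** The field $\mathbb F_{q^m}$ has a formula of length $2m-1$ if and only if $m\le q/2+1$. In that case, interpolation on the line gives a symmetric one.

**(I) Interpolation [16, Theorem 5.2].** Suppose that $N(F)>5\gamma_F$ and, in the field case, that $F$ has a place of degree $n$. Let $E$ be an effective divisor of degree at least $2n-1+\gamma_F$. Then the symmetric rank of $R$ is at most the sum of the symmetric ranks of the local factors of $\mathcal O_E$. A place of degree $n$ exists if $2\gamma_F+1\le q^{(n-1)/2}(\sqrt q-1)$.

**(M) Matroid union [14].** Take two matroids on a set $\Omega$. The maximum of $|I|+|J|$, over disjoint sets $I$ and $J$ independent in the first and second matroid respectively, is
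$$\min_{S\subset\Omega}\bigl(|S|+\operatorname{rk}_1(\Omega\setminus S)+\operatorname{rk}_2(\Omega\setminus S)\bigr).$$

## 3. Algebraic structure of a short formula

Fix a formula as in Theorem 4. Put $h=g+1$ and $D=Ch$, where $C$ is a large absolute integer. Constants implied by $O(\cdot)$ are absolute and do not depend on $C$. We choose $\varepsilon$ last, so that $D/n$ is as small as needed.

### 3.1. Two adapted bases

The $\alpha_s$ span $R^*$. Choose a basis $(\alpha_i)_{i\in I}$ among them, and let $(e_i)$ be the dual basis. One of the $e_i$ is a unit. If $\beta_s(b)=0$ for all $s\notin I$, then $e_ib\in Kc_i$. These $b$ therefore form a space of dimension at most one.

Hence there is a set $J$ of $n-1$ indices, disjoint from $I$, for which the $\beta_j$ are independent. Choose a basis $(f_j)_{j\in J\cup\{0\}}$ with $\beta_j(f_{j'})=\delta_{jj'}$ for $j\in J$. Exactly $g$ indices lie outside $I\cup J$. After multiplying each input by a unit, which does not affect Theorem 4, we may assume that both bases contain $1$.

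A *coordinate subspace* of the first input is spanned by some of the $e_i$, and one of the second input by some of the $f_j$. If $U$ and $U'$ are such subspaces, only the products indexed by their basis vectors or by $\Omega\setminus(I\cup J)$ survive on $U\times U'$. Thus
$$\dim UU'\le\dim U+\dim U'+g.\tag{1}$$

A subspace is *$d$-spread* if it has dimension at least $d$ and maps onto every quotient ring of dimension at most $d$. In the short case, this means that it contains elements of valuations $0,\dots,d-1$. Every basis of $R$ contains $d$ vectors spanning a $d$-spread space.

**Lemma 5 (Core).** *There are $2$-spread coordinate subspaces $A_0,B_0$ of the two inputs, of dimension $O(h)$ and containing $1$, with $f_0\in B_0$ and the following properties. Let $I_1\subset I$ and $J_1\subset J$ index the remaining basis vectors.*

1. *For $i\in I_1$ and $j\in J_1$, we have $\beta_i(1)\ne0$, $\alpha_j(1)\neq0$ and $A_0(-j)f_j\subset A_0B_0$. Moreover, $e_iB(-i)\subset A_0B$ for every coordinate subspace $B\supset B_0$.*
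2. *The kernel of $\operatorname{ev}$ is spanned by its intersections with the spaces $(A_0+Ke_i)\otimes(B_0+Kf_j)$, for $i\in I_1$ and $j\in J_1$.*

*Proof.* If $i\in I$ and $\beta_i(1)=0$, then $e_i=e_i\cdot1$ lies in the span of at most $h$ fixed vectors $c_s$. So there are at most $h$ such $i$. Likewise there are at most $h$ indices $j\in J$ with $\alpha_j(1)=0$. Let $\Omega_0$ consist of these indices, those of the basis vectors equal to $1$, and those outside $I\cup J$.

For $i\in I\setminus\Omega_0$, the only nonzero coordinate of $\operatorname{ev}(e_i\otimes1)$ outside $\Omega_0$ is $i$. The analogous statement holds for $\operatorname{ev}(1\otimes f_j)$. Since $\operatorname{ev}$ is onto, these vectors can be completed to a basis of $K^\Omega$ by $|\Omega_0|$ vectors $\operatorname{ev}(e_i\otimes f_j)$.

Put into $A_0$ and $B_0$ the basis vectors used in this completion, those indexed by $\Omega_0$, the vector $f_0$, and at most two more each to make them $2$-spread. Then
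$$K^\Omega=\operatorname{ev}(A_0\otimes B_0)\oplus\bigoplus_{i\in I_1}K\operatorname{ev}(e_i\otimes1)\oplus\bigoplus_{j\in J_1}K\operatorname{ev}(1\otimes f_j).$$
The first summand vanishes on $I_1\cup J_1$. A vector therefore involves the summand indexed by $i$ or $j$ only if its coordinate at that index is nonzero. This gives the inclusions in 1.

It also shows that, modulo the relations listed in 2, every tensor lies in the span of $A_0\otimes B_0$, the $e_i\otimes1$ and the $1\otimes f_j$. On this span, the kernel of $\operatorname{ev}$ is contained in $A_0\otimes B_0$. ∎

### 3.2. A lower bound on growth

Fix a $D$-spread coordinate subspace $A\supset A_0$ with $\dim A\le D+\dim A_0$. Let $T\subset I_1$ index its additional basis vectors, so that $|T|\ge D-O(h)$. For $S\subset T$, put $A[S]=A_0+\operatorname{Span}(e_i:i\in S)$.

**Lemma 6 (Growth).** *Let $V$ be a subspace of a quotient ring of $R$ such that $AV$ is not an ideal. Then, for every $S\subset T$,*
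$$\dim A[S]V\ge\dim V+|S|-2h.$$

*Proof.* Put $U=A[S]$.

In the field case, let $H$ be the stabilizer of $UV$. Since $0\ne UV\ne R$, we have $UH\ne R$. The $f_j$ span $R$, so two of the $H$-spaces $f_jUH$ are different. Their intersection has dimension at most $\dim UH-\dim H$.

On the other hand, each $f_jU$ has a subspace of codimension at most one inside a fixed space of dimension at most $\dim U+g$. This fixed space is spanned by the $c_s$ indexed by the basis of $U$ or by $\Omega\setminus(I\cup J)$. Any two spaces $f_jU$ therefore meet in dimension at least $\dim U-g-2$. Hence $\dim UH-\dim H\ge\dim U-2h$, and (K) concludes.

In the short case, let $(X^t)$ be the largest ideal contained in $AV$, where $t$ is the dimension of the ring if this ideal is zero. No element of $AV$ has valuation $t-1$. Since $A$ is $D$-spread, no element of $V$ has valuation in $[t-D,t)$.

Let $E$ be the set of valuations of $V$ below $t-D$. It is nonempty, because $AV$ is not an ideal. Let $E'$ be the set of valuations of $U$ below $D$, which has at least $|S|$ elements. The valuations of $UV$ include $E+E'\subset[0,t)$ and all valuations of $V$ that are at least $t$. The result follows from $|E+E'|\ge|E|+|E'|-1$. ∎

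### 3.3. Indices that behave like smooth points

The relations in the next lemma resemble those in Petri's analysis of canonical curves.

**Lemma 7 (Good indices).** *There is a coordinate subspace $B\supset B_0$ of dimension $O(h)$ with the following property. Put $Z=AA_0B$ and $Z_i=A(-i)A_0B$. For all but $O(h)$ indices $i\in T$,*
$$e_iA(-i)B\subset A_0AB\qquad\text{and}\qquad\dim Z/Z_i\le1.$$

We call these indices *good*.

*Proof.* Take $B=B_0+B^\sharp$, where $B^\sharp$ is a $C_1h$-spread coordinate subspace of dimension $C_1h$. The absolute constant $C_1$ is chosen below.

Suppose that $S\subset T$ and $B^\sharp(-S)\ne0$. The space $AB(-S)$ has dimension less than $n/2$ and contains an element with $\nu<C_1h$, so it is not an ideal. Moreover, $A[S]B(-S)\subset A_0B$ by Lemma 5. Lemma 6 and (1) give
$$|S|\le\operatorname{rk}(\beta_i|_B:i\in S)+C_2h,\tag{2}$$
where the integer $C_2$ does not depend on $C_1$. Choose $C_1>C_2+1$ large enough that $\dim A_0B^\sharp<2\dim B^\sharp$.

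Group the indices of $T$ according to proportionality of the nonzero forms $\beta_i|_B$. The union of $C_2h+1$ classes of size at least two would contradict (2). So there are at most $C_2h$ such classes, and by (2) they contain at most $2C_2h$ indices.

If $i$ is alone in its class and $k\in T\setminus\{i\}$, then $B=B(-i)+B(-k)$. Lemma 5 gives $e_ie_kB\subset A_0AB$. This proves the first assertion.

For the second, take a minimal nonzero subspace $B'\subset B^\sharp$ with $\dim A_0B'<2\dim B'$. By (2), all but $O(h)$ indices satisfy $\beta_i|_{B'}\ne0$. For these indices, minimality gives $\dim A_0B'/A_0B'(-i)\le1$. Finally, $B=B(-i)+B'$ and $e_iA_0B(-i)\subset A_0^2B\subset Z_i$. Thus $Z=Z_i+e_iA_0B$ exceeds $Z_i$ by at most one dimension. ∎

## 4. Extremal subspaces

This section follows the principle of Hamidoune's isoperimetric method [12], with estimates modelled on an argument of Petridis [15].

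Put $Y=Z^2$. For a subspace $V$ of a quotient ring of $R$, define
$$\partial V=\dim YV-\dim V.$$
This function is submodular and invariant under multiplication by units. Call $V$ *thin* if $YV$ contains no nonzero ideal. Two applications of Lemma 6 give
$$\partial V\ge1.9D\qquad\text{for every nonzero thin }V.\tag{3}$$

**Definition 8 (Admissible subspace).** A subspace $V$ is *admissible* if it is thin, contains a unit, and satisfies $\dim V\ge3D$ and $\operatorname{codim}YV\ge3D$.

### 4.1. Existence

**Proposition 9.** *Some quotient $R_0$ of dimension $n-O(D)$ contains an admissible subspace with $\partial V\le2.1D$.*

*Proof.* We first recall Petridis's argument. Let $f(W)=\sum_l(\dim U_lW-\dim W)$ for fixed subspaces $U_l\ni1$. Let $V_1$ minimize $\rho=f(V_1)/\dim V_1$ among the nonzero subspaces of a given space. We claim that $f(WV_1)\le\rho\dim WV_1$ for every $W$.

Add the spaces $wV_1$ one at a time, for $w$ in a basis of $W$. Let $V'$ consist of the $v\in V_1$ for which $wv$ lies in the previous sum. The dimension grows by $\dim V_1/V'$. The value of $f$ grows by at most $f(V_1)-f(V')\le\rho\dim V_1/V'$. This proves the claim.

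Put $m=10^4D$. Choose $V_1$ in this way for the pair $A,A_0$, inside an $m$-spread coordinate subspace of the second input of dimension $m$. Choose $V_2$ for the single space $B$, inside an $(m/100)$-spread coordinate subspace of the first input of dimension $m/100$. By (1), the two ratios are at most $(D+O(h))/m$ and $O(h)/m$, and $\dim V_1V_2\le1.01m+g$.

Every product of $V_1V_2$ with at most eleven factors from $\{A,A_0,B\}$ therefore has dimension at most $1.02m$. It contains an element with $\nu\le2m$, so it is not an ideal. For such a product $W$ with at most ten factors, the claim and Lemma 6 give
$$D-O(h)\le\dim AW-\dim W\le1.02D+O(h),$$
$$\dim A_0W-\dim W\le0.02D+O(h),\qquad\dim BW-\dim W=O(h).$$
Hence $V=A^4V_1V_2$ satisfies $\partial V\le2.1D$.

Let $\mathfrak a$ be the largest ideal in $YV$, and identify $RV/\mathfrak a$ with a quotient ring $R_0$. Its dimension is at least $n-4m$. The image of $V$ is thin and contains a unit, and its value of $\partial$ has not increased. Its dimension is at least $3D$, by four applications of Lemma 6. The codimension condition is clear. ∎

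Among the quotients $R'$ of $R_0$ and their admissible subspaces $V$, choose a pair minimizing $\partial V-\frac12\dim R'$. Fix this ring, and put $n'=\dim R'$ and $\kappa=\partial V$. Then
$$n'=n-O(D),\qquad1.9D\le\kappa\le2.1D.$$
An admissible subspace of $R'$ is *extremal* if $\partial V=\kappa$. In the field case, $R'=R$.

### 4.2. Operations on extremal subspaces

**Lemma 10 (Subspaces).** *Let $V$ be extremal, and let $V'\subset V$ have dimension at least $3D$. Put $j=\dim R'/R'V'$. Then*
$$\partial V'\ge\kappa-\tfrac12\min(j,D).$$

*Proof.* If $j\ge D$, use (3). If $j<D$, then $YV$ maps onto $R'/R'V'$, because $A$ is $D$-spread and $V$ contains a unit. So the codimension of $YV'$ in $R'V'$ is at least that of $YV$ in $R'$. Thus $V'$ is admissible in $R'V'$, viewed as a quotient ring of dimension $n'-j$. The choice of $R'$ gives the inequality. ∎

**Lemma 11 (Products).** *Let $V$ be extremal with $\dim V\ge6D$, and let $U$ be a subspace with $1\in U\subset Z$. Then $\partial(UV)\le\kappa$. If moreover $\dim V\le n'/2$, then $UV$ is extremal.*

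*Proof.* Build $UV$ from $V$ by adding spaces $zV$ with $z\in U$. Let $W$ be the current sum, and put $V'=\{v\in V:zv\in W\}$. The next step increases the dimension by $\dim V/V'\le\kappa$, so $\dim V'\ge3D$.

Multiplication by $z$ maps $YV$ onto $Y(W+zV)/YW$, and this map kills $YV'+ZV$. With $j$ as in Lemma 10, the image of $ZV$ in $R'/R'V'$ has dimension at least $\min(j,D)$. Hence
$$\dim(YV'+ZV)\ge\dim YV'+\min(j,D)\ge\dim V'+\kappa.$$
So $\dim YW$ increases by at most $\dim V/V'$. This proves $\partial(UV)\le\kappa$.

For the second assertion it remains to show that $UV$ is thin. This is clear in the field case. In the short case, let $\mathfrak a$ be the largest ideal in $YUV$, and suppose that $j=\dim\mathfrak a>0$. Since $AUV\subset YV$ contains no nonzero ideal, $UV$ has no nonzero element of valuation at least $n'-D$. Its image $\overline V$ in $R'/\mathfrak a$ therefore satisfies
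$$\partial\overline V\le\kappa-\min(j,D).$$
For $j\ge D$, this contradicts (3). For $j<D$, the space $\overline V$ has the same dimension as $UV$ and is admissible, which contradicts the choice of $R'$. ∎

The next lemma is the main step. It corresponds to imposing a zero at one point of a curve.

**Lemma 12 (Hyperplanes).** *Every extremal subspace $W$ with $\dim W\ge6D$ has an extremal hyperplane.*

*Proof.* Apply Lemma 6 along $A_0W\subset AA_0W\subset A^2A_0W\subset YW$. It gives $\dim A_0W-\dim W\le\kappa-1.9D\le0.2D$. Lemma 11, applied to $A_0$ and to $A$, then gives
$$\dim A_0YW\le\dim YW+0.2D,\qquad\dim AYW\le\dim YW+\kappa<n'.$$
Since $AYW$ contains a unit, it is not an ideal.

Write $YW=AN$ with $N=A_0BZW$. Call a good index $i$ *active* if $A(-i)N\ne AN$. If a good index $i$ is not active, Lemma 7 gives
$$e_iYW=e_iA(-i)N\subset A_0YW.$$
The set $S$ of these indices thus satisfies $A[S]YW=A_0YW$. By Lemma 6, $|S|\le0.2D+2h$. So there are at least $0.7D$ active indices.

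For each active $i$, choose a nonzero linear form $\lambda_i$ on $YW$ that vanishes on $A(-i)N=Z_iZW$. These forms are independent: $\lambda_i$ vanishes on $e_kN$ for $k\ne i$, but not on $e_iN$.

By Lemma 7, $Y=Z_iZ+Ky_i$ for some $y_i$. Hence $W_i=\{w\in W:\lambda_i(y_iw)=0\}$ is a hyperplane of $W$, and $YW_i\subset\ker\lambda_i$. It follows that $\partial W_i\le\kappa$. So $W_i$ is extremal as soon as it contains a unit.

If it does not, we are in the short case and $W_i=W\cap(X)$. By independence of the $\lambda_i$ and by (3), the number of such indices is at most
$$\dim YW-\dim Y(W\cap(X))\le1+\kappa-1.9D<0.7D.$$
Some active index therefore gives an extremal hyperplane. ∎

### 4.3. Exactly linear growth

**Proposition 13.** *There are extremal subspaces $M_k=Z^kM_0$ for $0\le k\le8$, with $\dim M_k/M_{k-1}=\delta:=\kappa/2$. Moreover, there is $z\in Z\otimes\overline K$ such that, over $\overline K$, multiplication by $z$ induces isomorphisms*
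$$M_k/M_{k-1}\longrightarrow M_{k+1}/M_k\qquad(1\le k\le7).$$

*Proof.* The ring $R'$ carries a nondegenerate pairing of the form $(a,b)\mapsto\operatorname{Tr}(ab)$. A subspace contains a unit exactly when its orthogonal contains no nonzero ideal. If $V$ is extremal, then $W=(YV)^\perp$ satisfies $YW\subset V^\perp$. So $W$ is admissible and $\partial W\le\kappa$, that is, $W$ is extremal.

One of $V$ and $W$ has dimension at least $(n'-\kappa)/2$. By Lemma 12, there is an extremal subspace $M_0$ of dimension $6D$. By Lemma 11, the $M_k$ are extremal.

A subspace lying between two admissible subspaces is admissible. By submodularity, the extremal subspaces between two admissible ones are closed under sum and intersection.

Take a maximal chain of extremal subspaces from $M_{k-1}$ to $M_k$, and let $V_1\subsetneq V_2$ be consecutive in it. For a unit $z\in Z$, the spaces $V_2$ and $z^{-1}ZV_1$ are extremal and lie between $V_1$ and $z^{-1}ZV_2$. Their intersection is therefore extremal, so it equals $V_1$ or $V_2$.

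The space $Z$ is spanned by units. If the intersection were always $V_2$, we would have $ZV_2=ZV_1$, contradicting $\partial V_1=\partial V_2$. Hence some $z$ induces an injection $V_2/V_1\to ZV_2/ZV_1$.

Injectivity is a Zariski open condition on $z$. A general $z\in Z\otimes\overline K$ thus induces injections $M_k/M_{k-1}\to M_{k+1}/M_k$ for all $k\le7$. The dimensions of these quotients are nondecreasing, and any two consecutive ones add up to $\kappa$. They are all equal. ∎

## 5. How to recover a curve

From now on, $Z$ denotes its image in $R'$.

### 5.1. Extending the growth to all degrees

Let $\mathcal S=\operatorname{Sym}(Z)/(1_Z-1)$, a polynomial ring filtered by degree. Let $\mathcal M$ be the quotient of $\mathcal S\otimes M_1$ by the submodule generated by the kernel of $Z\otimes M_1\to M_2$. Let $\mathcal M_0$ be the image of $M_0$, and for $k\ge1$ let $\mathcal M_k$ be the image of $\mathcal S_{\le k-1}\otimes M_1$. Evaluation is an $\mathcal S$-linear map $\mathcal M\to R'$.

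The next lemma is in the spirit of the regularity criterion of Bayer and Stillman [6].

**Lemma 14.** *Evaluation identifies $\mathcal M_k$ with $M_k$ for $k\le8$. Over $\overline K$, the element $z$ induces isomorphisms $\mathcal M_k/\mathcal M_{k-1}\to\mathcal M_{k+1}/\mathcal M_k$ for all $k\ge1$.*

*Proof.* Work over $\overline K$, and write $M_1=M_0\oplus H$. Consider the $\overline K[\xi]$-module
$$\mathcal M'=M_1[\xi]/(\xi m-zm:m\in M_0)=M_0\oplus\bigoplus_{l\ge0}\xi^lH,$$
filtered by $\mathcal M'_k=M_0\oplus\bigoplus_{l<k}\xi^lH$. By Proposition 13, the substitution $\xi\mapsto z$ identifies $\mathcal M'_k$ with $M_k$ for $k\le8$.

Multiplication by $v\in Z$ therefore lifts to a map $M_1\to\mathcal M'_2$. Extend it $\overline K[\xi]$-linearly. This extension respects the defining relations, since their images lie in $\mathcal M'_2$ and evaluate to zero. The resulting operators commute, since their commutators send $M_1$ to elements of $\mathcal M'_3$ that evaluate to zero. In the same way, $1$ acts as the identity, $z$ acts as $\xi$, and the relations of $\mathcal M$ hold.

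We obtain a map $\mathcal M\to\mathcal M'$. The substitution $\xi\mapsto z$ gives a section of it, which is onto because $M_2=M_1+zM_1$. So the two filtered modules are isomorphic. ∎

Thus $\mathcal M$ has Krull dimension one and multiplicity $\delta$. For a submodule $\mathcal N$, the increments
$$\dim(\mathcal N\cap\mathcal M_k)-\dim(\mathcal N\cap\mathcal M_{k-1})$$
are nondecreasing, and their limit is the multiplicity $e(\mathcal N)$.

In particular, a finite-dimensional submodule lies in $M_0$. It is stable under $A$, so it is an ideal by Lemma 6. Since $M_0$ is thin, it is zero.

### 5.2. Irreducibility

Let $\mathcal O$ be the image of $\mathcal S$ in $\operatorname{End}(\mathcal M)$, and write $\hat v$ for the image of $v\in Z$. Since $M_0$ contains a unit, evaluation induces a ring homomorphism $\pi:\mathcal O\to R'$. By Lemma 14, $\pi$ is injective on $\widehat Z^4$.

**Proposition 15.** *The ring $\mathcal O$ is a domain of dimension one. The constant field of its fraction field has degree at most $\delta$ over $K$.*

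*Proof.* Let $0\ne a\in\widehat Z^2$, and view $V'=a\mathcal M\cap\mathcal M_6$ as a subspace of $M_6$. It contains $A^4\pi(a)M_0$, so $\dim V'\ge3D$ by Lemma 6. Since $YV'\subset a\mathcal M\cap\mathcal M_8$, we have $\partial V'\le2e(a\mathcal M)$. Lemma 10 gives
$$4\,e(\mathcal M/a\mathcal M)\le\min(\nu(\pi(a)),D).\tag{4}$$

Let $\mathfrak p$ be a prime of $\mathcal O$ defining a curve of degree $d$. On the normalization of this curve, the image of $\widehat Z$ has a pole divisor of degree $d$, and the constant field has degree at most $d$. The image of $\widehat Z^k$ modulo $\mathfrak p$ therefore has dimension at most $(k+1)d$. By Nakayama's lemma, $e(\mathcal M/a\mathcal M)\ge d$ for every $a\in\mathfrak p$.

Suppose that $\widehat Z^2\cap\mathfrak p\ne0$. Then $4d\le D$ by (4). Since $A$ is $D$-spread, it has a subspace of dimension $2d+1$ whose nonzero elements satisfy $\nu\le2d$. One of these elements vanishes modulo $\mathfrak p$, and (4) gives $4d\le2d$. This is a contradiction.

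Hence $3d\ge\dim Z^2\ge1.9D$, where the last inequality follows from (3) applied to a line of $M_0$. In particular, $d>\delta/2$. Now $\delta$ is the sum, over all such primes, of $d$ times the length of $\mathcal M_{\mathfrak p}$. So there is only one such prime, and the length is one.

The submodule $\mathfrak p\mathcal M$ is then finite-dimensional, hence zero. Thus $\mathfrak p=0$ and $d=\delta$. ∎

### 5.3. Lifting the formula

**Proposition 16.** *There are linear maps $\varphi,\psi:R\to\operatorname{Frac}\mathcal O$, sending $1$ to $1$, such that $\varphi(a)\psi(b)$ is a linear function of $\operatorname{ev}(a\otimes b)$. Their kernels are zero in the field case, and are contained in $(X^{n'-1})$ in the short case.*

*Proof.* Choose $x\in B_0\setminus K$ and $y\in A_0\setminus K$, of valuation one in the short case. For $i\in I_1$ and $j\in J_1$, put
$$b_i=x-\beta_i(x)/\beta_i(1),\qquad a_j=y-\alpha_j(y)/\alpha_j(1).$$
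By Lemma 5, $e_ib_i$ and $a_jf_j$ lie in $A_0B_0$, which maps into $Z$. Define $\varphi$ on $A_0$ and $\psi$ on $B_0$ by $v\mapsto\hat v$, and set
$$\varphi(e_i)=\widehat{e_ib_i}/\hat b_i,\qquad\psi(f_j)=\widehat{a_jf_j}/\hat a_j.$$

Take an element of $\ker\operatorname{ev}$ in $(A_0+Ke_i)\otimes(B_0+Kf_j)$. Apply $a\otimes b\mapsto\varphi(a)\psi(b)$ to it, and multiply by $\hat b_i\hat a_j$. The result lies in $\widehat Z^4$ and is killed by $\pi$, so it is zero. By Lemma 5, the map factors through $\operatorname{ev}$.

If $\varphi(a)=0$, clear denominators and apply $\pi$. Then $a$ is killed in $R'$ by the product of the distinct $b_i$. All of these are units, except possibly $x$ in the short case. The argument for $\psi$ is the same. ∎

## 6. Locating the products on the curve

### 6.1. Products in a function field

Let $F$ be a function field over a perfect field $K$, whose constant field has degree $\theta$ over $K$. Dimensions and degrees are taken over $K$. For a nonzero finite-dimensional subspace $U\subset F$, let $G_U$ be the least divisor with $U\subset\mathcal L(G_U)$, and put $\deg U=\deg G_U$.

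As in [8], we restrict to a generic fibre and apply Kneser's theorem.

**Lemma 17.** *Let $U,V\subset F$ be nonzero finite-dimensional subspaces.*

1. *If $\dim U+\dim V>\max(\deg U,\deg V)+2\theta$, then $\dim UV\ge\dim V+\deg U$.*
2. *Suppose that $U$ and $V$ contain $1$, generate $F$ together, and have dimension at least $0.99n$. If $\theta\le0.01n$ and $\dim UV\le2.01n$, then both have degree at most $1.02n$.*

*Proof.* We may assume that $\deg U>0$. Let $(u_l)$ be a basis of $U$, adjoin indeterminates $t_l$ to obtain a field $K'$, and put $\zeta=\sum t_lu_l\in FK'$. At each place coming from $F$, the order of $\zeta$ is exactly the one prescribed by $-G_U$. Moreover, $\zeta$ is an irreducible polynomial in the $t_l$ over $F$. So $\operatorname{div}\zeta+G_U$ is a single place of $FK'/K'$. Its residue field $L$ contains $F$, is generated by $F$ over $K'$, and has degree $\deg U$.

For $W\subset F$, let $\overline W$ be its $K'$-span in $L$. The kernel of $W\otimes K'\to L$ lies in a Riemann–Roch space of degree $\deg W-\deg U$. For $W=UV$, this kernel contains $\zeta(V\otimes K')$. Hence
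$$\dim\overline W\ge\dim W-\max(0,\deg W-\deg U)-\theta,\qquad\dim\overline U\,\overline V\le\dim UV-\dim V.$$

In case 1, we get $\dim\overline U+\dim\overline V>\dim L$. A nonzero linear form on $L$ defines a nondegenerate pairing, so it cannot vanish on $\overline U\,\overline V$. Thus $\overline U\,\overline V=L$, which gives the result.

In case 2, assume that $\deg U\ge\deg V$. Both $\overline U$ and $\overline V$ have dimension at least $0.98n$, and their product has dimension at most $1.02n$. By (K), its stabilizer has dimension at least $0.94n$. The product contains $1$, so it equals its stabilizer. This field contains $U$ and $V$, so it is $L$. ∎

### 6.2. Proof of Theorem 4

Put $U=\varphi(R)$ and $V=\psi(R)$. Let $k_1,k_2$ be the dimensions of the kernels $N_1,N_2$ of $\varphi,\psi$, and let $k=\max(k_1,k_2)=O(D)$. Let $F$ be the field generated by $U$ and $V$. Its constant field has degree $\theta=O(D)$. Since $\dim U>\theta$, it is a function field.

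**The cost of the kernels.** We claim that
$$\dim UV\le\dim U+\dim V+g-\max(1,k).\tag{5}$$
For $k=0$, this says that $\dim UV\le r$. Otherwise we are in the short case, with $N_1N_2=0$, and we may assume that $k=k_1$.

Any formula for $N_1\times R\to R$ has length $\rho\ge2k-1$. Indeed, take a basis of $N_1$ dual to $k$ of its linear forms. One basis vector $a$ generates the ideal $N_1R$, so multiplication by $a$ has rank at least $k$. It uses at most $\rho-k+1$ products.

Choose a set $S$ of $k_2$ indices whose forms $\beta_s$ are independent on $N_2$. Their common kernel $B'$ is a complement of $N_2$. Since $N_1N_2=0$, a formula for $N_1\times B'$ gives one for $N_1\times R$. Hence $\dim\operatorname{ev}(N_1\otimes B')\ge2k-1$.

This space vanishes on $S$, whereas $\operatorname{ev}(R\otimes N_2)$ projects onto $K^S$. Both are killed by the map $K^\Omega\to UV$. So $\dim UV\le r-k_2-(2k-1)$, which is (5).

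**The genus.** Put $G_1=G_U$ and $G_2=G_V$. Define $\gamma$ by $\gamma-1=\theta(\gamma_F-1)$, so that the Riemann–Roch theorem takes its usual form over $K$. By Lemma 17, both divisors have degree at most $1.02n$. By Clifford's theorem, they are nonspecial. Lemma 17 and (5) give
$$\dim U\le\dim\mathcal L(G_1)=\deg U+1-\gamma\le\dim U+g-\gamma+1-\max(1,k),$$
and the same holds for $V$. With $u=g-\gamma$, it follows that $u\ge0$, that $k\le u+1$, and that both codimensions are at most $u$. Also $u\le g+\theta=O(D)$.

**Base loci.** For $S\subset\Omega$ with $|S|\le n/2$, put $U_S=\varphi(R(-S))$ and $\Delta_S=G_1-G_{U_S}$. Let $\operatorname{rk}S$ be the rank of the $\alpha_s$ with $s\in S$.

Suppose that $\dim\operatorname{ev}(R(-S)\otimes R)\le r-y$. Lemma 17 gives $\deg U_S+\dim V\le r-y$, and therefore
$$\deg\Delta_S\ge y-u-k_1-k_2\ge y-3u-2.\tag{6}$$
We can always take $y=|S|$. In the other direction, $\dim U_S\ge\dim U-\operatorname{rk}S$, and $G_{U_S}$ has degree greater than $2\gamma-2$. Riemann–Roch gives the second inequality in
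$$|S|-3u-2\le\deg\Delta_S\le\operatorname{rk}S+u.\tag{7}$$
In particular, $|S|\le\operatorname{rk}S+4u+2$. We now discard four kinds of indices. Every set used below has size $O(u+1)<n/2$.

*(a) Indices with $\Delta_s=0$.* Let $S_0$ be a set of $m$ such indices with independent $\alpha_s$. For subsets of $S_0$, we have $\Delta_{S\cap S'}=\min(\Delta_S,\Delta_{S'})$. So for each place $P$ and each $l\ge1$ with $lP\le\Delta_{S_0}$, there is a least subset $S$ with $lP\le\Delta_S$. It has at least two elements. Averaging (7) over all subsets of $S_0$ gives
$$m/2-3u-2\le\tfrac14\deg\Delta_{S_0}\le(m+u)/4.$$
Thus $m\le13u+8$, and there are at most $17u+10$ indices of this kind.

*(b) Indices whose $\alpha_s$ is proportional to an earlier one.* By (7), there are at most $4u+2$.

*(c) Remaining indices with $\deg\Delta_s\ge2$.* The remaining $U_s$ are distinct hyperplanes of $U$, so their base loci $\Delta_s$ are disjoint. By (7), at most $u$ of these have degree at least two.

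For every other index, $\Delta_s$ is a place $P_s$ of degree one, and $\alpha_s$ is proportional to the evaluation of $\varphi$ at $P_s$. Such indices exist, so $\theta=1$ and $\gamma=\gamma_F$. Let $\beta'_s$ be the evaluation of $\psi$ at $P_s$. By Proposition 16, $\alpha_s\otimes\beta'_s$ lies in the span of the products.

*(d) Remaining indices for which $\beta_s$ and $\beta'_s$ are not proportional.* Take a set $S$ of $m$ such indices with independent $\alpha_s$. The span of the products contains $2m$ independent forms vanishing on $R(-S)\otimes R$. By (6) and (7), $2m-3u-2\le m+u$. So there are at most $8u+4$ indices of this kind.

Altogether, at most $30u+16$ indices have been discarded. ∎

## 7. Determination of the rank

Theorem 4 leaves $O(u+1)$ products unexplained. To obtain an exact value, we show that they compute part of the multiplication on a divisor of small degree, and then bound their number sharply.

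### 7.1. A refined substitution bound

The next lemma adapts the substitution method of Alder and Strassen [1] to incomplete inputs and outputs. Only small residue fields give a saving.

**Lemma 18.** *Let $O$ be a finite-dimensional commutative $\mathbb F_q$-algebra. Let $U,U'\subset O$ be subspaces with nonzero image in every residue field, and let $\Lambda\subset O^*$ be a subspace. Suppose that the forms $\lambda(ab)$ on $U\times U'$, for $\lambda\in\Lambda$, lie in the span of $\rho$ forms $\alpha_s\otimes\beta_s$.*

*Then there are integers $y,t\ge0$ with*
$$\rho\ge2y-t,\qquad y\ge\dim U+\dim U'+\dim\Lambda-2\dim O,$$
*such that $O$ has $t$ distinct maximal ideals whose residue degrees are at most $q/2+1$ and add up to at most $y$.*

*Proof.* We argue by induction, the case $O=0$ being trivial. Take a minimal ideal $\mathfrak a$, of dimension $m$. It is a line over a residue field $L$. Put
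$$k_1=\dim(U\cap\mathfrak a),\quad k_2=\dim(U'\cap\mathfrak a),\quad k_3=\dim\Lambda|_{\mathfrak a},\quad z=k_1+k_2+k_3-2m.$$
Passing to $O/\mathfrak a$, to the images of $U$ and $U'$, and to $\Lambda\cap\mathfrak a^\perp$ lowers the required bound on $y$ by $z$. If $z\le0$, induction applies directly. Assume that $z>0$, and note that $z\le\min(k_1,k_2,k_3)$.

Let $I,J$ be disjoint sets such that the $\alpha_i$ with $i\in I$ are independent on $U\cap\mathfrak a$, and the $\beta_j$ with $j\in J$ are independent on $U'\cap\mathfrak a$. Restricting the inputs to $U(-I)$ and $U'(-J)$ removes $|I|+|J|$ products and does not change their images modulo $\mathfrak a$.

It therefore suffices to find such sets with $|I|+|J|\ge2z$, with one exception. When $\mathfrak a$ is a field factor of $O$ and $z=m\le q/2+1$, the bound $2z-1$ is enough. Such a step removes a maximal ideal, so the maximal ideals counted by $t$ are distinct.

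*Case $\mathfrak a^2=0$.* Some element of $U$ acts bijectively on $\mathfrak a$. So the $b\in\mathfrak a$ with $\Lambda(Ub)=0$ form a space of dimension at most $m-k_3$. We can thus choose $|J|\ge k_2+k_3-m$.

If $a\in U\cap\mathfrak a$ is killed by all the $\alpha_s$ with $s\notin J$, then $\Lambda$ kills $aU'(-J)$. This space equals $aU'$, because $\mathfrak a^2=0$. The same argument now gives a set $I$, disjoint from $J$, with $|I|\ge k_1+k_3-m$. Both sets have size at least $z$.

*Case $\mathfrak a^2\ne0$.* Then $\mathfrak a\cong L$ is a field factor. For $0\ne a\in U\cap\mathfrak a$, the pairing $(b,\lambda)\mapsto\lambda(ab)$ on $(U'\cap\mathfrak a)\times\Lambda$ has rank at least $k_2+k_3-m>0$. The symmetric statement also holds.

For a set $S$ of products, let $a'$ and $b'$ be the dimensions of the subspaces of $U\cap\mathfrak a$ and $U'\cap\mathfrak a$ killed by the linear forms outside $S$. By (M), the largest value of $|I|+|J|$ is the minimum over $S$ of
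$$v=|S|+k_1-a'+k_2-b'.$$
We have $a',b'\le|S|$. So if $a'=0$ or $b'=0$, then $v\ge k_1+k_2\ge2z$.

Otherwise, take a nonzero element of the first subspace that is killed by $a'-1$ forms in $S$. Its pairing has rank at most $|S|-a'+1$. Hence
$$v\ge z+m-1+(k_2-b'),$$
and likewise with $k_1-a'$ in place of $k_2-b'$. Thus $v\ge2z$, unless $z=a'=b'=m$ and $v=|S|=2m-1$. In that case the products in $S$ form a formula for $L$, and (W) gives $m\le q/2+1$. ∎

### 7.2. The exact lower bound

**Proposition 19.** *In the field case of Theorem 4, put $x=2n-1+\gamma$. Then $r\ge2x-\tau_F(x)$.*

*Proof.* Let $S_1$ be the set of indices described in part 3 of Theorem 4, and let $S_0$ be its complement. Let $w_1,w_2\le u$ be the codimensions of the images of $\varphi$ and $\psi$. Put $G=G_1+G_2$, so that $\dim\mathcal L(G)=x+w_1+w_2$.

For $\lambda\in\mathcal L(G)^*$, the form $\lambda(\varphi(a)\psi(b))$ is a unique linear combination of the products. Let $\Lambda$ consist of those $\lambda$ whose combination uses only $S_0$. It is a complement to the span of the evaluations at the $P_s$ with $s\in S_1$. Hence
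$$\dim\Lambda=x+w_1+w_2-|S_1|.\tag{8}$$

We first show that $\Lambda$ vanishes on $\mathcal L(G-\Delta)$ for an effective divisor $\Delta$ of degree at most $\rho:=|S_0|+w_1+w_2=O(h)$. This is a variant of the determinantal description of secant varieties of curves; compare [10].

Work over $\overline K$. Each $\lambda\in\Lambda$ defines a pairing of rank at most $\rho$ on $\mathcal L(G_1)\times\mathcal L(G_2)$. Let $W$ be its left kernel. By Riemann–Roch, $\deg(G_1-G_W)\le\rho$. By Lemma 17,
$$W\mathcal L(G_2)=\mathcal L(G_W+G_2).$$
So $\lambda$ is supported on an effective divisor of degree at most $\rho$.

Every effective divisor of degree at most $2\rho$ imposes independent conditions on $\mathcal L(G)$. Therefore each $\lambda$ has a least such support $\Delta_\lambda$, and a general combination of $\lambda$ and $\lambda'$ has support $\max(\Delta_\lambda,\Delta_{\lambda'})$. A support $\Delta$ of maximal degree thus contains all the others. It is unique, so it is defined over $K$.

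Move from $S_1$ to $S_0$ the indices for which $P_s$ occurs in $\Delta$. The enlarged space $\Lambda$ is still supported on $\Delta$, and (8) still holds.

After choosing local trivializations, both spaces $\mathcal L(G_i)$ map onto $O=\mathcal O_\Delta$, and $\Lambda$ embeds in $O^*$. The images of $\varphi(R)$ and $\psi(R)$ in $O$ have codimension at most $w_1$ and $w_2$. They are nonzero in every residue field, because there are no base points. Composing with linear sections, the products in $S_0$ compute $\Lambda$ on these images.

Lemma 18 and (8) give $|S_0|\ge2y-t$ with $y\ge x-|S_1|$. Put $x'=y+|S_1|\ge x$. The $t$ small places of $\Delta$ and the $|S_1|$ places $P_s$ are distinct, and their total degree is at most $x'$. Hence
$$r\ge2x'-(t+|S_1|)\ge2x'-\tau_F(x')\ge2x-\tau_F(x).$$
The last step uses $\tau_F(l+1)\le\tau_F(l)+1$. ∎

### 7.3. Proof of Theorem 1

Write $x=2n-1+\gamma_F$ and $\operatorname{cost}(F)=2x-\tau_F(x)$. We always have $\operatorname{cost}(F)\ge x$. For $n\le q/2+1$, the rational function field has cost $2n-1$, and the theorem follows from (W).

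Let $n>q/2+1$. For $q$ large, Lemma 21 in the appendix gives a function field with at least $3n$ rational places and genus at most $\varepsilon n/2$. By (I), an optimal formula satisfies $g+1\le\varepsilon n$. This also holds in the short case. Proposition 19 now gives
$$\min_F\operatorname{cost}(F)\le\mu_q(n)\le(2+\varepsilon)n-2.$$

Conversely, let $F$ have minimal cost. Then $\gamma_F\le\varepsilon n$, so $F$ has a place of degree $n$. Choose $\tau=\tau_F(x)$ small places, of total degree $y\le x$. The number of rational ones among them is at least
$$2\tau-x=3x-2\operatorname{cost}(F)\ge(2-2\varepsilon)n.$$
This exceeds $5\gamma_F$. It also exceeds $x-y$, since $x-y\le x-\tau\le\varepsilon n$.

Let $E$ be the sum of the chosen places, with $x-y$ of the rational ones doubled. It has degree $x$. A small place of degree $m$ costs $2m-1$ symmetric products by (W), and a doubled rational place costs $3$. By (I),
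$$\mu_q^{\rm sym}(n)\le(2y-\tau)+2(x-y)=\operatorname{cost}(F).$$
Since $\mu_q(n)\le\mu_q^{\rm sym}(n)$, the three quantities are equal. The last assertion follows from $\tau_F(x)\le\tau_F(x+2)\le\tau_F(x)+2$. ∎

**Example 20 (The Hermitian curve).** Let $q=\ell^2\ge q_0$. The Hermitian curve has genus $\gamma=\ell(\ell-1)/2$ and $N=\ell^3+1$ rational places. Suppose that $x=2n-1+\gamma$ satisfies $N-2\ell+2\le x\le N$. Then
$$\mu_q(n)=2n-1+\ell(\ell-1)/2.$$
Indeed, the Hermitian curve has cost $x$, and a larger genus costs more. A curve of genus $\gamma-j$, with $j\ge1$, has at most $N-2j\ell$ rational places by the Weil bound. Since $\tau_F(l)\le(l+N(F))/2$, its cost is at least $x+1-3j/2+(j-1)\ell>x-1$.

### 7.4. Proof of Theorem 2

By Lemma 21, we may assume that $A(q)\ge30$. Fix $A'>A(q)$. There is a constant $C'$ such that $N(F)\le A'\gamma_F+C'$ for all $F$. For $n$ large, Theorem 4 applies to an optimal formula for the short product. It gives
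$$r\le N(F)+30(g-\gamma)+16\le A'g+C'+16.$$
Substitute $g=r-2n+1$, let $n\to\infty$, and then let $A'\to A(q)$. We obtain $\liminf\sigma_q(n)/n\ge2+2/(A(q)-1)$.

For the reverse inequality, take function fields with $\gamma_F\to\infty$ and $N(F)/\gamma_F\to A(q)$. Apply (I) to their rational places, with $n=\lfloor(N(F)-\gamma_F+1)/2\rfloor$.

If $q$ is a square, then $A(q)=\sqrt q-1$, and there is such a family in which the ratio of consecutive genera tends to one [19, Claim, p. 163]. The upper bound then holds along all $n$. ∎

## 8. Conclusions

Over a sufficiently large finite field, the rank of every extension is determined by the zeta functions of curves, and symmetric formulae attain it. The minimum in Theorem 1 involves finitely many curves for each $n$. It is not a closed form, and evaluating it in general requires knowing which curves have many places.

Two families of circulant products are also covered when $q\ge q_0$. If $n$ is a power of the characteristic, the product modulo $X^n-1$ is isomorphic to the short product. If $n$ is prime and $q$ is a primitive root modulo $n$, the algebra is $\mathbb F_q\times\mathbb F_{q^{n-1}}$, and one substitution shows that its rank is $1+\mu_q(n-1)$.

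Three questions remain open. We do not determine $\sigma_q(n)$ exactly, because we do not know the exact cost of the kernels in Theorem 4. Moduli with many factors would require reducible curves. Finally, over $\mathbb F_2$ optimal formulae are too long for Theorem 4 to apply.

## Appendix A. Curves with many points at every scale

The following is Serre's class field tower construction, in the uniform form that we need.

**Lemma 21.** *Let $\eta>0$. For every sufficiently large $q$ and every $x\ge q$, there is a function field over $\mathbb F_q$ with at least $x$ rational places and genus at most $\eta x$.*

*Proof.* We use the Golod–Shafarevich criterion [13, Section 2.7]. Let $S$ be a nonempty set of rational places of a function field $F_0$. Suppose that $F_0$ has an unramified extension with group $(\mathbb Z/2)^d$ in which $S$ splits completely, with $d\ge2+2\sqrt{|S|+1}$. Then $F_0$ has an infinite unramified Galois pro-$2$ extension in which $S$ splits completely.

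Fix a large odd integer $k$ and distinct elements $a_1,\dots,a_k\in\mathbb F_q$. For odd $q$, let $M/\mathbb F_q(t)$ be given by $y_i^2=t-a_i$, and let $F_0$ be generated over $\mathbb F_q(t)$ by $\prod y_i$. For even $q$, use $y_i^2+y_i=1/(t-a_i)$ and $\sum y_i$ instead.

In both cases, every nontrivial inertia group of $M/\mathbb F_q(t)$ has order two, and the corresponding place already ramifies in $F_0$. So $M/F_0$ is unramified with group $(\mathbb Z/2)^{k-1}$. The genus of $F_0$ is less than $k$.

The field $M$ has constant field $\mathbb F_q$ and genus bounded in terms of $k$. By the Weil bound, for large $q$ there is a set $S$ of $\lfloor k^2/5\rfloor$ rational places of $F_0$ that split completely in $M$. The criterion applies for large $k$.

An infinite pro-$2$ group has open subgroups of every index $2^i$. We therefore obtain function fields with at least $2^i|S|$ rational places and genus at most $2^ik$. Taking the least $i$ with $2^i|S|\ge x$ gives genus at most $12x/k$. It remains to choose $k\ge12/\eta$. ∎
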